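# A Square-Root Error Barrier for One-Sided Private Synthetic Graphs with Linearly Many Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Li and Li (2022) release the distances of an $n$-vertex graph under weight differential privacy (DP) by publishing a synthetic graph. It has the original vertices and at most $n$ new edges ("shortcuts"). With high probability it underestimates no distance and has error $\tilde O(\sqrt n/\epsilon)$. Distances can now be released with error $\tilde O(n^{1/3}/\epsilon)$, and known lower bounds stop at $n^{1/4}$.

We show that for synthetic graphs of this kind the square root is optimal. Let $\epsilon\le1$ and $\delta\le\epsilon/n$, with no bound on the weights. Every $(\epsilon,\delta)$-DP mechanism that keeps the vertex set, adds at most $s$ shortcuts and underestimates no distance has worst-case error $\Omega(n\log n/(\epsilon\sqrt s))$, even at success probability $1/2$. We match this up to a constant factor for $1\le s\le n^{4/3}/\log^{10}n$ and inverse-polynomial $\delta$. If overestimates up to $\alpha$ and underestimates up to $\beta$ are allowed, we prove
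$$(\alpha+1/\epsilon)(\beta+1/\epsilon)=\Omega\Big(\frac{n}{\epsilon^2\sqrt{s+n\log n}}\Big).$$
For $s\le n$ and $\alpha,\beta\ge\mathrm{polylog}(n)/\epsilon$, this is tight up to logarithmic factors on inputs whose shortest paths are unique by a wide margin.

For graphs with feedback vertex set number at most $k$, we prove the one-sided lower bound $\Omega\big((1+n/s)(1+\min\{k,s\}/\sqrt s)\log n/\epsilon\big)$. For inverse-polynomial $\delta$, we match it up to logarithmic factors and an additive $\tilde O(k^{1/3}/\epsilon)$.

## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much a published statistic can depend on one person's data. A convenient way to publish is to release synthetic data in the format of the input, so that analysts can keep their existing software. In this paper we ask what that convenience costs for shortest path distances.

**Weight private graphs.** In the model of Sealfon (2016), a graph $G=(V,E)$ is public and its edge weights are private, as with a road map and its traffic. A synthetic graph is a weighted graph $H$ on $V$ whose distances approximate the true ones. Two further properties are desirable. First, $H$ should not be much larger than $G$. Second, its error should be *one-sided*: no distance in $H$ is below the true one. Then any trip planned in $H$ can be made in the advertised time, however many stops it has.

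### 1.1 The Question, and Previous Results

We suppress the privacy parameters in this subsection. Sealfon (2016) obtained error $\tilde O(n)$ by perturbing each edge. Fan, Li and Li (2022) and Chen et al. (2023) independently reduced this to $\tilde O(\sqrt n)$. The algorithm of Fan, Li and Li joins $\sqrt n$ random vertices by shortcuts and adds Laplace noise with a positive mean to every edge. Its output has both properties above, with error $O(\sqrt n\log^{2.5}n)$ for inverse-polynomial $\delta$. The same paper releases distances with error $\tilde O(k)$ when the feedback vertex set number is $k$.

Recently, Fan, Liu and Zou (2026) reached error $n^{1/3+o(1)}$ under single-edge changes, and Tofighi Mohammadi and Ebrahimi (2026) reached $\tilde O(n^{1/3})$ in Sealfon's model. The latter algorithm also builds a one-sided synthetic graph, but with about $n^{4/3}$ shortcuts. The best lower bound is $\Omega(n^{1/4}/\sqrt{\log n})$ (Bodwin et al., 2024; Tofighi Mohammadi and Ebrahimi, 2026). Bodwin et al. also show that the discrepancy of unique shortest paths cannot give a larger exponent.

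This leaves a question about the construction of Fan, Li and Li. Can a one-sided synthetic graph with $O(n)$ shortcuts have error $o(\sqrt n)$? If not, how much underestimation must be tolerated?

### 1.2 Our Results and Techniques

Our lower bounds assume $\epsilon\le1$ and $\delta\le\epsilon/n$, and they use large weights. They apply to every mechanism that outputs a graph on $V$ with at most $s$ shortcuts and succeeds with probability $1/2$. It may choose its shortcuts from the data and run for any length of time.

**The optimal one-sided error.** For $1\le s\le n^2$ the worst-case error is $\Omega(n\log n/(\epsilon\sqrt s))$ (Theorem 3.6). This is attained for $s\le n^{4/3}/\log^{10}n$ and inverse-polynomial $\delta$ (Theorem 3.8). With $n$ shortcuts the optimum is then
$$\Theta(\sqrt n\log n/\epsilon).$$
So the guarantee of Fan, Li and Li can be improved by a factor $\log^{1.5}n$ and no more. It also follows that one-sided error $\tilde O(n^{1/3}/\epsilon)$ requires $\tilde\Omega(n^{4/3})$ shortcuts. The proof shows that the positive shift is forced: any such mechanism lengthens almost every edge by $\Omega(\log n/\epsilon)$.

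**Allowing underestimates.** The barrier weakens only gradually when one-sidedness is relaxed. Theorem 4.2 proves the product bound stated in the abstract. For constant $\epsilon$ and $\tilde O(n)$ shortcuts, overestimates of at most $n^{1/2-c}$ force underestimates of $\tilde\Omega(n^c)$, for $0<c\le1/2$. The known exponent $1/4$ is the symmetric point of this curve.

The idea is to cut a long shortest path into windows. We choose their length so that the error forced by privacy just exceeds the smaller tolerance. These errors must then share a sign, so they add up. Theorem 4.4 gives matching mechanisms, up to logarithms, on inputs whose shortest paths are unique by a wide margin.

**Graphs with small feedback vertex set number.** Define
$$\Phi(n,k,s)=\Big(1+\frac ns\Big)\Big(1+\frac{\min\{k,s\}}{\sqrt s}\Big).$$
For feedback vertex set number at most $k$ and inverse-polynomial $\delta$, the optimal one-sided error lies between $\Omega(\Phi\log n/\epsilon)$ and $\tilde O((\Phi+k^{1/3})/\epsilon)$ (Theorems 5.1 and 5.3).

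### 1.3 More Related Work

- **Hopsets.** Bodwin and Hoppenworth (2023) proved that exact hopsets with $s$ edges can need $\tilde\Omega(n/\sqrt s)$ hops. Our hard graphs and our count of skipped edges adapt their argument, using the bit-reversal order of Vassilevska Williams, Xu and Xu (2024). A hop bound alone says nothing about accuracy, since $G$ itself has error zero. Our contribution is to show what privacy charges for those hops.
- **Privacy lower bounds.** Chen et al. (2023) and Bodwin et al. (2024) place private data on fixed shortest paths and apply trace bounds, following Chazelle and Lvov (2000). Tofighi Mohammadi and Ebrahimi (2026) use bit-reversal paths for reconstruction. These results give one inaccurate answer, whereas we need most answers to be inaccurate. Lemma 4.1 obtains this by a summation by parts in the spirit of the score attack (Cai, Wang and Zhang, 2023). Lemma 3.4 is a variant of the packing argument (Hardt and Talwar, 2010).
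- **Algorithms.** Greedy selection of shortcuts appears in Berman, Raskhodnikova and Ruan (2010) and Bals et al. (2025). The path cover in Section 4.3 follows Bodwin et al. (2024) and Ashvinkumar et al. (2024).

## 2 Background

Throughout, $G=(V,E)$ is a connected simple undirected graph with $n$ vertices and $m$ edges, and $n$ exceeds an absolute constant. For $w\in\mathbb R^E_{\ge0}$, write $d_w$ for the shortest path distance. Logarithms are natural, $0<\epsilon\le1$, and $\gamma\in(0,1/2)$ is a failure probability. The notation $\tilde O$ hides powers of $\log(n/(\gamma\delta))$.

### 2.1 Differential Privacy

**Definition 2.1.** Weights $w,w'$ are *neighboring* if $\|w-w'\|_1\le1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in O]\le e^\epsilon\Pr[\mathcal M(w')\in O]+\delta$ for all neighboring $w,w'$ and all events $O$. When $\delta=0$ we say $\epsilon$-DP.

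Our lower bounds only change one weight at a time, so they also hold under single-edge adjacency. If $\|w-w'\|_1\le\tau$ for an integer $\tau$, iterating the definition gives
$$\Pr[\mathcal M(w)\in O]\le e^{\epsilon\tau}\big(\Pr[\mathcal M(w')\in O]+\delta/\epsilon\big).\tag{2.1}$$

We use the Laplace mechanism, basic composition and post-processing freely. The next two results are needed only for upper bounds.

**Lemma 2.1** (Sealfon, 2016). On a tree, an $\epsilon$-DP mechanism releases all distances with error $\mathrm{polylog}(n/\gamma)/\epsilon$ with probability $1-\gamma$.

This covers forests, whose components can be joined by dummy edges.

**Lemma 2.2** (Tofighi Mohammadi and Ebrahimi, 2026, Theorem 1.1). Let $0<\delta<1/2$ and $\mathcal L=\log(2n/(\gamma\delta))$. There are $(\epsilon,\delta)$-DP mechanisms that, with probability $1-\gamma$, release all distances with error $O(n^{1/3}\mathcal L^6/\epsilon)$, and the distances among $h$ given vertices with error $O(\sqrt h\,\mathcal L^6/\epsilon)$.

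### 2.2 A Probability Fact

**Lemma 2.3.** If $Z$ is a signed sum of at most $N$ independent $\mathrm{Lap}(\sigma)$ variables, then $\Pr[|Z|>2\sigma\sqrt N\,u]\le4e^{-u}$.

*Proof.* For $\theta=1/(2\sigma\sqrt N)$ we have $\mathbb Ee^{\pm\theta Z}\le(1-\frac1{4N})^{-N}\le2$. Apply Markov's inequality. ∎

## 3 Private Synthetic Graphs with One-Sided Error

**Definition 3.1 (Release).** A *synthetic graph* is a graph $H$ on $V$ with nonnegative weights. Its edges outside $E$ are *shortcuts*. Put $\mathrm{err}(u,v)=d_H(u,v)-d_w(u,v)$. We call $H$ *$(\alpha,\beta)$-accurate* if
$$-\beta\le\mathrm{err}(u,v)\le\alpha\qquad\text{for all }u,v\in V.$$
An *$(\alpha,\beta,s)$-release* is a mechanism whose output has at most $s$ shortcuts and, on every input, is $(\alpha,\beta)$-accurate with probability at least $1/2$.

A disconnected output is never accurate, so we may assume that $H$ is connected.

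**Definition 3.2 (Separated weights).** Weights are *$\Gamma$-separated* if each is at least $\Gamma$ and, for each pair of vertices, one path is shorter than all others by at least $\Gamma$. A *weak* release is only required to be accurate on $\Gamma$-separated inputs, for some $\Gamma$ of its choice.

Under separated weights the shortest path also beats every other walk by $\Gamma$. All our lower bounds hold for weak releases.

### 3.1 Challenges and the Hard Graphs

A general mechanism need not add independent noise, and its shortcuts may depend on the data. We therefore need graphs on which every set of $s$ shortcuts leaves most of a typical long path uncovered.

Let $K\le Q$ be powers of two. The *base graph* has vertices $(i,y)$ for $0\le i\le K$ and $0\le y<2Q$, and we call $i$ the layer. It joins $(i,y)$ to $(i+1,y+j)$ for $0\le j\le Q/K$ whenever that vertex exists. It is connected, with at most $4KQ$ vertices and $4Q^2$ edges.

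For $0\le i<K$, let $\mathrm{rev}(i)$ be obtained by reversing the $\log_2K$ binary digits of $i$. For a *slope* $z\in\{0,\dots,Q-1\}$, put
$$f_i(z)=\lfloor(z+\mathrm{rev}(i))/K\rfloor .$$
For $0\le y,z<Q$, a *critical path* starts at $(0,y)$ and rises by $f_i(z)$ between layers $i$ and $i+1$. Hermite's identity $\sum_{u=0}^{\ell-1}\lfloor\xi+u/\ell\rfloor=\lfloor\ell\xi\rfloor$ gives $\sum_if_i(z)=z$, so the path ends at $(K,y+z)$. There are $Q^2$ critical paths.

**Lemma 3.1 (Overlap).** A vertex lies on at most $Q$ critical paths. Two vertices $j\ge1$ layers apart lie together on at most $4K/j$.

*Proof.* A slope and one vertex determine the path, which proves the first claim.

Each $f_i$ is nondecreasing. So all critical paths through the two vertices have the same $f_i(z)$ for each of the $j$ steps between them. These steps include an aligned dyadic interval $J$ of length $\ell>j/4$. On $J$, the function $\mathrm{rev}$ takes the values $\rho+uK/\ell$ for $0\le u<\ell$ and some $\rho$. By Hermite's identity, $\sum_{i\in J}f_i(z)=\lfloor\ell(z+\rho)/K\rfloor$. This leaves at most $K/\ell$ choices of $z$. ∎

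We use two expansions of the base graph. In each, $L$ denotes the number of edges of a critical path.

- The *subdivided graph* replaces each edge by a path of $q\ge1$ edges. Here $L=Kq$.
- The *split graph* replaces each vertex $v$ in layers $0,\dots,K-1$ by an *inner edge* $v^-v^+$. Edges from the previous layer meet $v^-$, and edges to the next layer meet $v^+$. In layer $K$ we put $v^-=v$. Critical paths start at a vertex $v^-$, so $L=2K$.

We pad either graph to $n$ vertices by attaching a path at one vertex. Call positive weights *rigid* if shortest paths are unique and every edge is a shortest path.

**Lemma 3.2.** Both graphs have rigid weights under which every critical path is a shortest path.

*Proof.* Give a base edge that rises by $j$ from layer $i$ the cost $c_i(j)=\sum_{l=1}^j(lK-\mathrm{rev}(i))$. The number of $l\ge1$ with $lK-\mathrm{rev}(i)\le z$ is $f_i(z)$. Hence $j=f_i(z)$ is the unique minimizer of $c_i(j)-(z+\frac12)j$. All $K$-edge paths from $(0,y)$ to $(K,y+z)$ have total rise $z$, so the critical path is strictly the cheapest of them.

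In the expansion, assign the cost of each base edge to one edge representing it, and cost zero to all other edges. Use weights $1+\theta\cdot\text{cost}$ for a small $\theta>0$. Shortest paths then minimize the number of edges first and the cost second. So edges and critical paths are unique shortest paths. A small generic perturbation breaks the remaining ties. ∎

**The experiment.** Fix a graph with rigid weights $w^*$ and a weak $(\alpha,\beta,s)$-release. By increasing $\Gamma$, assume $\Gamma>\alpha+n\beta$. Let $R=\lceil n^2/\epsilon\rceil$, draw $x$ uniformly from $\{0,\dots,R-1\}^E$, and run the release on
$$w=Uw^*+x.$$
Here $U$ is so large that every such $w$ is $\Gamma$-separated and has the same shortest paths as $w^*$. The outcome $(w,H)$ is accurate with probability at least $1/2$.

For a shortest path $P$ of $G$, let $P^H$ be a shortest simple path of $H$ with the same ends.

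**Lemma 3.3 (Routes).** In every accurate outcome:

(a) The vertices of $P^H$ lie on $P$ in order, and each edge of $P^H$ is an edge of $P$ or a shortcut.

(b) In either expansion, with the weights of Lemma 3.2, a uniformly random critical path $P$ has on average at most $6Ls/Q^2$ edges that $P^H$ does not use.

*Proof.* (a) Each edge $uv$ of $H$ weighs at least $d_H(u,v)\ge d_w(u,v)-\beta$. Replace each edge of $P^H$ by the shortest path of $G$ between its ends. The resulting walk has length at most $w(P)+\alpha+n\beta<w(P)+\Gamma$, so it equals $P$. By rigidity, an edge of $G$ is replaced by itself.

(b) A shortcut used by $P^H$ skips a subpath of $\ell\ge2$ edges, and this subpath depends only on the shortcut. Suppose it involves $j$ base edges. Then $j\ge\ell/q$ in the subdivided graph and $j\ge\ell/3$ in the split graph. By Lemma 3.1, at most $4K/j$ critical paths contain it. So one shortcut accounts for at most $4K\ell/j\le6L$ skipped edges over all $Q^2$ paths. ∎

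### 3.2 Privacy Analysis

Let $\tau=\lfloor\log n/(2\epsilon)\rfloor$, so that $\tau\ge\log n/(4\epsilon)$ and $e^{\epsilon\tau}\le\sqrt n$. Call an edge $uv\in E$ *tight* if $\mathrm{err}(u,v)<\tau-\beta$.

**Lemma 3.4 (The shift is forced).** If the release is $(\epsilon,\delta)$-DP with $\delta\le\epsilon/n$, then some accurate outcome has at most $8m/\sqrt n$ tight edges.

*Proof.* For $e=uv$, put $Y_e=d_H(u,v)+\beta-Uw^*(e)$. The random vector $Y=Y(x)$ is $(\epsilon,\delta)$-DP as a function of $x$. Accuracy implies $Y\ge x$ coordinatewise, and $e$ is tight exactly when $Y_e<x_e+\tau$.

Let $B_e(x)$ be the set of vectors that are below $x$ in coordinate $e$ and in no other coordinate. Put $p_e(x)=\Pr[Y(x)\in B_e(x)]$. For fixed $x$ these sets are disjoint, so $\sum_ep_e(x)\le1$.

If the outcome is accurate and $e$ is tight, then $Y(x)\in B_e(x+\tau\mathbf 1_e)$. By (2.1), given $x$, this has probability at most $\sqrt n\,(p_e(x+\tau\mathbf 1_e)+1/n)$. The laws of $x$ and $x+\tau\mathbf 1_e$ are at total variation distance $\tau/R\le1/n$. Averaging over $x$ and summing over $e$ gives
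$$\mathbb E\big[\mathbf 1_{\text{accurate}}\cdot\#\{\text{tight edges}\}\big]\le\sqrt n\,(1+2m/n)\le4m/\sqrt n .$$
Accuracy has probability at least $1/2$, and the claim follows. ∎

### 3.3 Lower Bound on the Approximation Error

We keep track of the feedback vertex set number for use in Section 5. This is the least number of vertices whose deletion leaves a forest.

**Lemma 3.5.** Let $s\ge1$, let $Q$ be the least power of two with $Q^2\ge200s$, and suppose $8Q\le k\le n$. There is an $n$-vertex graph with feedback vertex set number at most $k$ on which the following holds. If $\delta\le\epsilon/n$ and $\beta\le\log n/(16\epsilon)$, every $(\epsilon,\delta)$-DP weak $(\alpha,\beta,s)$-release has $\alpha=\Omega(\Phi(n,k,s)\log n/\epsilon)$.

*Proof.* Let $K$ be the largest power of two that is at most $\min\{Q,k/(8Q)\}$. Let $q=1+\lfloor n/(8Q^2)\rfloor$, and take the subdivided graph. It has at most $k/2$ base vertices, whose deletion leaves a forest, and at most $n/2$ subdivision vertices. After padding, $m\le4qQ^2+n\le12qQ^2$. Since $Q^2=\Theta(s)$, we have $L=Kq=\Omega(\Phi(n,k,s))$.

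Fix the outcome given by Lemma 3.4. Each edge lies on at most $4K$ critical paths. So the average number of tight edges on a critical path $P$ is at most
$$\frac{4K}{Q^2}\cdot\frac{8m}{\sqrt n}\le\frac{384L}{\sqrt n}\le\frac L4 .$$
By Lemma 3.3(b), on average at most $L/4$ edges of $P$ are skipped. Hence some $P^H$ uses at least $L/2$ edges of $P$ that are not tight.

By Lemma 3.3(a), the error between the ends of $P$ is the sum of $\mathrm{err}$ over the at most $L$ edges of $P^H$. Every term is at least $-\beta$, and at least $L/2$ terms are at least $\tau-\beta$. Since $\beta\le\tau/4$,
$$\alpha\ge\tau L/2-\beta L\ge\tau L/4.\qquad∎$$

**Theorem 3.6.** For every $1\le s\le n^2$ there is an $n$-vertex graph on which the following holds. If $\delta\le\epsilon/n$ and $\beta\le\log n/(16\epsilon)$, every $(\epsilon,\delta)$-DP weak $(\alpha,\beta,s)$-release has
$$\alpha=\Omega\Big(\frac{n\log n}{\epsilon\sqrt s}\Big).$$

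*Proof.* Let $Q$ be as in Lemma 3.5. If $8Q\le n$, apply that lemma with $k=n$, noting that $\Phi(n,n,s)\ge n/\sqrt s$. Otherwise $n/\sqrt s=O(1)$. On a path with unit weights $w^*$, Lemma 3.4 gives an edge that is not tight, so $\alpha\ge3\tau/4$. ∎

**Comments.** Both restrictions on the output matter. Suppose a private table of distances has error $A$. With unlimited time, one can find weights on $G$ that agree with it to within $A$. This is a $(2A,2A,0)$-release, so the theorem fails for large $\beta$. If new vertices are allowed, one can join each vertex by an edge of weight $A$ to its copy in this reweighted graph. That gives one-sided error $4A$ with $m+n$ edges.

### 3.4 A Matching Algorithm

Random sampling of shortcuts loses a logarithmic factor. We instead choose them greedily from a private table, which costs no further privacy.

> **Algorithm 1: Greedy shortcuts.**
>
> **Input:** a synthetic graph $H_0$, a set $S\subseteq V$, a symmetric nonnegative table $D$ on $S$, an integer $a\ge1$, and numbers $T,B\ge0$.
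>
> 1. Set $H=H_0$. Call an ordered pair of distinct $u,v\in S$ *settled* if $d_H(u,v)\le D(u,v)+2T+B$.
> 2. While there are $p,p'\in S$ such that inserting $pp'$ with weight $D(p,p')$ would settle at least $a^2$ more pairs, insert it. Of two parallel edges, keep the lighter.
>
> **Output:** $H$.

Settled pairs stay settled. So the algorithm inserts at most $|S|^2/a^2$ edges and runs in polynomial time.

**Lemma 3.7.** The output is $(4T+2B,\beta)$-accurate provided that:

1. $d_{H_0}\ge d_w-\beta$;
2. $d_w+\beta\le D\le d_w+B$ on distinct vertices of $S$;
3. $d_{H_0}(u,v)\le d_w(u,v)+T$ whenever some shortest $u$–$v$ path has fewer than $a$ interior vertices in $S$.

*Proof.* A path of $H$ with $j$ inserted edges has at most $j+1$ pieces in $H_0$. By conditions 1 and 2, its length is at least the true distance plus $j\beta-(j+1)\beta=-\beta$.

For the upper bound, let $z_1,\dots,z_r$ be the interior vertices in $S$ of a shortest $u$–$v$ path, in order. If $r<2a$, at most two uses of condition 3 give error at most $2T$.

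Otherwise consider the $a^2$ pairs $(z_i,z_j)$ with $i\le a$ and $j>r-a$. Inserting $z_az_{r-a+1}$ would give each of them error at most $2T+B$, so all would be settled. Since the loop has stopped, one of them is settled already, and its error is at most $2T+2B$. The pieces from $u$ to $z_i$ and from $z_j$ to $v$ add at most $2T$. ∎

**Theorem 3.8.** Suppose an $(\epsilon/2,\delta)$-DP mechanism releases the distances of $G$ with error $A$ with probability $1-\gamma/2$. For every $1\le s\le n^2$, there is an $(\epsilon,\delta)$-DP mechanism that adds at most $s$ shortcuts and, with probability $1-\gamma$, is $(\alpha,0)$-accurate for
$$\alpha=O\Big(\frac{n\log(n/\gamma)}{\epsilon\sqrt s}+A\Big).$$
In particular, let $n^{-O(1)}\le\delta\le\epsilon/n$ and $1\le s\le n^{4/3}/\log^{10}n$. Then the least $\alpha$ for which every $n$-vertex graph has an $(\epsilon,\delta)$-DP $(\alpha,0,s)$-release is $\Theta(n\log n/(\epsilon\sqrt s))$.

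*Proof.* Let $\mu=(2/\epsilon)\log(2m/\gamma)$. As in Fan, Li and Li (2022), form $H_0$ by adding $\mu+\mathrm{Lap}(2/\epsilon)$ to each weight. Form $D$ by adding $A$ to the private table. Truncate both at zero. Together they are $(\epsilon,\delta)$-DP.

With probability $1-\gamma$, every weight increases by an amount in $[0,2\mu]$, and $d_w\le D\le d_w+2A$. Apply Lemma 3.7 with $S=V$, $a=\lceil n/\sqrt s\rceil$, $T=2\mu a$, $B=2A$ and $\beta=0$. The last statement follows from Lemma 2.2 and Theorem 3.6. ∎

## 4 Trading Overestimates for Underestimates

Once $\beta$ is well above $\log n/\epsilon$, single edges can be underestimated freely, and Lemma 3.4 gives nothing. We replace single edges by longer windows.

### 4.1 Privacy Analysis

The next lemma says that if queries overlap little on average, a private algorithm answers most of them inaccurately.

**Lemma 4.1.** Let $(a_P)$ be a finite family of vectors in $\{0,1\}^M$, with $M\le n$, each having $g$ ones. Suppose that $\mathbb E\langle a_P,a_{P'}\rangle^2\le4g^2/M$ for independent uniform indices $P,P'$. Let $x$ be uniform in $\{0,\dots,R-1\}^M$, and let $y=(y_P)$ be the output of an $(\epsilon,\delta)$-DP algorithm on $x$, where $\delta\le\epsilon/n$. Then for every $t\ge1$,
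$$\Pr_{x,y,P}\big[\,|\langle a_P,x\rangle-y_P|\le t\,\big]\le\frac1{40}+\frac{70\epsilon t}{\sqrt g}.$$

*Proof.* Let $\Sigma=\mathbb E\,a_Pa_P^\top$, so that $\mathrm{tr}\,\Sigma^2\le4g^2/M$. Put $\lambda=160g/M$. Let $\tilde a_P$ be the orthogonal projection of $a_P$ onto the eigenspaces of $\Sigma$ with eigenvalue at most $\lambda$. The other eigenvalues sum to at most $\mathrm{tr}\,\Sigma^2/\lambda$, so
$$\mathbb E_P\big[g-\|\tilde a_P\|_2^2\big]\le g/40.\tag{4.1}$$

Let $\varphi$ truncate a real number to $[-t-1,t+1]$, so $|\varphi|\le2t$. Put $r_P=\langle a_P,x\rangle-y_P$ and
$$\psi(x,y)=\mathbb E_P[\varphi(r_P)\,\tilde a_P]\in\mathbb R^M .$$
For a unit vector $v$, Cauchy–Schwarz gives $\langle v,\psi\rangle\le2t(\mathbb E_P\langle v,\tilde a_P\rangle^2)^{1/2}\le2t\sqrt\lambda$. Also $|\psi_i|\le C_i$, where $C_i=2t\,\mathbb E_P|\tilde a_{P,i}|$. Therefore
$$\|\psi\|_1\le2t\sqrt{\lambda M}\le26t\sqrt g,\qquad\sum_iC_i\le2t\sqrt{Mg}.\tag{4.2}$$

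We bound the following quantity from both sides:
$$W=\mathbb E_{x,y}\sum_i\big[\psi_i(x+\mathbf 1_i,y)-\psi_i(x,y)\big].$$

(Part 1) Let $\Delta_P=\varphi(r_P+1)-\varphi(r_P)$. It lies in $[0,1]$ and equals $1$ when $|r_P|\le t$. Since $a_P$ is a $0/1$ vector, the $i$-th summand is $\mathbb E_P[\tilde a_{P,i}a_{P,i}\Delta_P]$. Using $\langle\tilde a_P,a_P\rangle=\|\tilde a_P\|_2^2\le g$ and (4.1),
$$W=\mathbb E\big[\|\tilde a_P\|_2^2\,\Delta_P\big]\ge g\Pr[|r_P|\le t]-g/40 .$$

(Part 2) Let $F_i(x)$ be the expectation of $\psi_i(x,y)+2\epsilon|\psi_i(x,y)|$ when $y$ is the output on $x$. Apply the privacy inequality to the positive and negative parts of $\psi_i(x+\mathbf 1_i,\cdot)$. As $e^\epsilon-1\le2\epsilon$, we get, for $y$ the output on $x$,
$$\mathbb E_y\,\psi_i(x+\mathbf 1_i,y)\le F_i(x+\mathbf 1_i)+2\delta C_i .$$
Since $|F_i|\le3C_i$, we have $\mathbb E F_i(x+\mathbf 1_i)\le\mathbb EF_i(x)+6C_i/R$. By (4.2),
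$$W\le2\epsilon\,\mathbb E\|\psi\|_1+(2\delta+6/R)\sum_iC_i\le52\epsilon t\sqrt g+16\epsilon t\sqrt g .$$
Comparing the two parts proves the lemma. ∎

### 4.2 Error Bound

**Theorem 4.2.** Let $\delta\le\epsilon/n$. For every $0\le s\le n^2$ there is an $n$-vertex graph on which every $(\epsilon,\delta)$-DP weak $(\alpha,\beta,s)$-release satisfies
$$(\alpha+1/\epsilon)(\beta+1/\epsilon)=\Omega\Big(\frac n{\epsilon^2\sqrt{s+n\log n}}\Big).$$
If $\alpha\le\beta$, the bound for $s=0$ holds even when the output may have any number of new edges and new vertices.

*Proof.* Let $Q$ be the least power of two with $Q^2\ge200(s+n\log n)$. If $6Q>n$, the right side is $O(1/\epsilon^2)$ and there is nothing to prove. Otherwise let $K$ be the largest power of two with $6KQ\le n$. Then $Q/K\ge1200\log n$, and it suffices to prove the bound $\Omega(K/\epsilon^2)$.

Run the experiment on the split graph, which has at most $6KQ$ vertices before padding. Put
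$$b=\min\{\alpha,\beta\},\qquad t=2b+1/\epsilon,\qquad g=\lceil(2800\epsilon t)^2\rceil=\Theta\big(\epsilon^2(b+1/\epsilon)^2\big).$$
If $g>K/2$, then $(b+1/\epsilon)^2=\Omega(K/\epsilon^2)$ and we are done. Assume $g\le K/2$.

(Part 1: most windows have large error.) For a critical path $P$, let $P_i$ be its vertex $v^-$ in layer $i$. For $0\le i\le K-g$, *window* $i$ is the subpath from $P_i$ to $P_{i+g}$. Call it *large* if $|\mathrm{err}(P_i,P_{i+g})|>t$.

Fix $i$. Layers $i,\dots,i+g-1$ have $M=2Qg\le n$ inner edges. Let $a_P$ indicate the $g$ of them that lie on $P$. Expanding the square over pairs of layers and using Lemma 3.1,
$$\mathbb E\langle a_P,a_{P'}\rangle^2\le\frac gQ+2g\sum_{j=1}^{g-1}\frac{4K}{jQ^2}\le\frac{2g}Q=\frac{4g^2}M .$$
Condition on the coordinates of $x$ outside these $M$ edges. Then $d_w(P_i,P_{i+g})$ is $\langle a_P,x\rangle$ plus a known constant. Let $y_P$ be $d_H(P_i,P_{i+g})$ minus that constant. By Lemma 4.1, window $i$ fails to be large with probability at most $1/20$.

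There are between $K/2$ and $K$ windows, and accuracy has probability at least $1/2$. So in some accurate outcome, a random $P$ has on average at most $K/10$ windows that are not large. Fix this outcome.

(Part 2: the case $\beta<\alpha$.) Since $t>\beta$, every large window has error above $t$. If $P^H$ misses $P_i$, it skips the inner edge at $P_i$. By Lemma 3.3(b), it misses on average at most $12Ks/Q^2\le0.06K$ of these vertices, and each is an end of at most two windows. Hence some $P$ has at least $(0.5-0.1-0.12)K\ge K/4$ large windows with both ends on $P^H$.

Keep those whose index lies in the most frequent residue class modulo $g$. This gives $N\ge K/(4g)$ edge-disjoint windows. The rest of $P$ consists of at most $N+1$ pieces, each with error at least $-\beta$. Errors add along $P^H$, so
$$\alpha\ge Nt-(N+1)\beta .$$

(Part 3: the case $\alpha\le\beta$.) Now every large window has error below $-t$. Some $P$ has at least $K/4$ large windows, and hence $N\ge K/(4g)$ edge-disjoint ones. The triangle inequality for $d_H$ gives
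$$-\beta\le-Nt+(N+1)\alpha .$$
Parts 1 and 3 use nothing about the edges or vertices of $H$.

In both cases,
$$\alpha+\beta\ge N(t-b)\ge\frac{K(b+1/\epsilon)}{4g}=\Omega\Big(\frac K{\epsilon^2(b+1/\epsilon)}\Big).$$
Finally, $(\alpha+1/\epsilon)(\beta+1/\epsilon)\ge(b+1/\epsilon)(\alpha+\beta)/2$. ∎

**Comments.** Take $s=0$ and apply Lemma 4.1 as in Part 1, but with $g=K$ and $t=\sqrt K/(2800\epsilon)$. This shows that any private table of distances has error $\Omega((n/\log n)^{1/4}/\epsilon)$, even on separated inputs. That is a factor $\log^{1/4}n$ above the bound quoted in Section 1.1.

### 4.3 Tightness on Separated Inputs

On separated inputs, we can move along the curve of Theorem 4.2 by changing the mean of the noise. To avoid shortcuts, we shift only some of the edges.

Choose one shortest path for each pair. While one of them has more than $\sqrt n$ unclaimed vertices, select it and let it claim all of those vertices. An edge is *internal* if it lies on a selected path that claimed both its ends, and *external* otherwise. The internal edges form vertex-disjoint paths, which we call *strands*.

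**Lemma 4.3.** If shortest paths are unique, each has at most $3\sqrt n$ external edges and meets each strand in at most one subpath.

*Proof.* Two unique shortest paths intersect in a common subpath or not at all. Strands are shortest paths, which gives the second claim.

Let $uv$ be an edge of a shortest path $P$. At most $\sqrt n$ paths are selected, and each contains exactly one end of at most two edges of $P$. At most $\sqrt n$ edges of $P$ have two unclaimed ends. In all other cases, $u$ and $v$ lie on the same nonempty set of selected paths. The first of these claimed both and contains $uv$, so $uv$ is internal. ∎

**Theorem 4.4.** Let $\nu=C\log^{2.5}(n/\gamma)/\epsilon$ for a large absolute constant $C$, and let $b\ge2\nu$. For every graph there are three polynomial-time mechanisms that are $\epsilon$-DP on all inputs. On each $5\nu n$-separated input, with probability $1-\gamma$, they are respectively:

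(a) $(b+3\nu^2\sqrt n/b,\ b)$-accurate, with no shortcuts;

(b) $(b,\ b+3\nu^2\sqrt n/b)$-accurate, with no shortcuts;

(c) $\big(O(b+\nu n^{1/4}+\nu^2n/(b\sqrt s)),\ b\big)$-accurate, with at most $s$ shortcuts, for any given $1\le s\le n^2$.

*Proof.* (a) Let $\ell=\lfloor\log_2n\rfloor+1$, $\sigma=4\ell/\epsilon$ and $\mu=\nu^2/(2b)\le\nu/4$. All output weights below are truncated at zero.

1. Add $\mathrm{Lap}(4/\epsilon)$ to each weight, truncate at zero, and compute strands from the result.
2. On each strand, run the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). That is, add $\mathrm{Lap}(\sigma)$ to the true weight of each dyadic interval, and estimate each prefix from at most $\ell$ intervals. Give each edge the difference of two consecutive prefix estimates.
3. Give each external edge the weight $w(e)+\mu+\mathrm{Lap}(\sigma)$.

In steps 2 and 3, each edge enters at most $\ell$ noisy sums. So the whole mechanism is $\epsilon/2$-DP.

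By Lemma 2.3, with probability $1-\gamma/4$, every weight in step 1 is within $2\nu$ of the truth, as is every output weight. Then no truncation occurs, and by separation the shortest paths are unchanged.

Condition on step 1 finding the true shortest paths. By Lemma 4.3, a shortest path with $j$ external edges has error $\mu j+Z$, where $Z$ is a signed sum of at most $3\ell(j+1)$ independent $\mathrm{Lap}(\sigma)$ variables. By Lemma 2.3, with probability $1-\gamma/4$ all shortest paths satisfy
$$|Z|\le\nu\sqrt{j+1}\le\nu+\nu\sqrt j\le\frac b2+\Big(\frac b2+\frac{\nu^2j}{2b}\Big)=b+\mu j .$$
The error then lies in $[-b,\ b+\nu^2j/b]$, and $j\le3\sqrt n$.

(b) Replace $\mu$ by $-\mu$ in step 3.

(c) Build $H_0$ by step 3 alone, treating every edge as external. The same calculation gives conditions 1 and 3 of Lemma 3.7 with probability $1-\gamma/2$, for $S=V$, $\beta=b$, $a=\lceil n/\sqrt s\rceil$ and $T=b+\nu^2a/b$.

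Next run (a) with $b_0=2\nu n^{1/4}$ in place of $b$. Its errors lie in $[-b_0,2b_0]$ with probability $1-\gamma/2$. Adding $b_0+b$ to its distances gives a table satisfying condition 2 with $B=b+3b_0$. Apply Algorithm 1. The total privacy cost is at most $\epsilon$. ∎

**Comments.** For $\alpha,\beta\ge2\nu$, Theorems 4.2 and 4.4 and the table bound above characterize weak releases up to logarithmic factors. When $\alpha\le\beta$, the condition is $\alpha\beta\gtrsim\sqrt n/\epsilon^2$, and shortcuts do not help. When $\alpha>\beta$, the conditions are $\alpha\beta\gtrsim n/(\epsilon^2\sqrt{n+s})$ and $\alpha\gtrsim n^{1/4}/\epsilon$.

## 5 Graphs with a Small Feedback Vertex Set

We return to one-sided error on arbitrary inputs. For $s\le n$, the function $\Phi(n,k,s)$ has three regimes. It is of order $n/\sqrt s$ for $s\le k$, of order $nk/s^{3/2}$ for $k\le s\le k^2$, and of order $n/s$ for $s\ge k^2$.

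### 5.1 Lower Bound

**Theorem 5.1.** For all $0\le k\le n$ and $1\le s\le n^2$, there is an $n$-vertex graph with feedback vertex set number at most $k$ on which the following holds. If $\delta\le\epsilon/n$ and $\beta\le\log n/(16\epsilon)$, every $(\epsilon,\delta)$-DP weak $(\alpha,\beta,s)$-release has $\alpha=\Omega(\Phi(n,k,s)\log n/\epsilon)$.

*Proof.* Lemma 3.5 covers $k\ge8Q$. Otherwise $\Phi=O(1+n/s)$. Take the $n$-vertex path with unit weights $w^*$, and fix the outcome of Lemma 3.4. If $4s>n-1$, one edge that is not tight proves the bound.

If $4s\le n-1$, choose $4s$ edge-disjoint subpaths of $L=\lfloor(n-1)/(4s)\rfloor$ edges each. At most $s$ of them contain both ends of a shortcut. At most $16\sqrt n/L\le s$ of them have more than $L/2$ tight edges. Let $P$ be one of the others. By Lemma 3.3(a), $P^H=P$. Hence $\alpha\ge\tau L/2-\beta L\ge\tau L/4$. ∎

### 5.2 Upper Bound

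Compute a feedback vertex set $S$ with $|S|\le2k$ (Becker and Geiger, 1996), and let $F$ be the forest $G-S$. Call a shortest path a *piece* if it has no interior vertex in $S$. A piece consists of at most one path of $F$ and at most two other edges.

The first step is a routine combination of the two algorithms of Fan, Li and Li (2022) with Lemma 2.2.

**Lemma 5.2.** For $0<\delta<1/2$, an $(\epsilon,\delta)$-DP mechanism outputs the following with probability $1-\gamma$:

- overestimates of all edge weights and all finite distances in $F$, each within $\tilde O(1/\epsilon)$;
- a table $D$ with $d_w\le D\le d_w+\tilde O((1+k^{1/3})/\epsilon)$.

*Proof.* Sample $h=\lceil|S|^{2/3}\rceil$ vertices of $S$. Spend $\epsilon/3$ on each of three releases: the edge weights (Laplace noise), the distances in $F$ (Lemma 2.1), and the distances in $G$ among sampled vertices, if there are at least two (Lemma 2.2). Shift every estimate up by its error bound. Let $D$ be the distance in the graph that has all these estimates as edges. Then $D\ge d_w$.

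Fix one shortest path per pair, and cut it into pieces at its vertices in $S$. With high probability, each such path either has $\tilde O(1+k^{1/3})$ pieces, or has a sampled vertex within that many pieces of each end. Each piece costs $\tilde O(1/\epsilon)$. The part between two sampled vertices costs $\tilde O(\sqrt h/\epsilon)$. ∎

**Theorem 5.3.** Let $0<\delta<1/2$ and $1\le s\le n^2$. Every graph with feedback vertex set number at most $k$ has an $(\epsilon,\delta)$-DP mechanism that adds at most $s$ shortcuts and, with probability $1-\gamma$, is $(\alpha,0)$-accurate for
$$\alpha=\tilde O\big((\Phi(n,k,s)+k^{1/3})/\epsilon\big).$$

*Proof.* We only post-process the output of Lemma 5.2. If $k>s$, then $\Phi\ge n/\sqrt s$, and it suffices to run Algorithm 1 on all of $V$ as in Theorem 3.8. So assume $k\le s$.

(Part 1: the forest.) Let $\ell=\lfloor\log_2n\rfloor+1$ and $q=\lceil4n\ell/s\rceil$. While some component of $F$ has more than $q$ vertices, delete its centroid. The *ancestors* of a deleted vertex are the earlier centroids whose components contained it. Component sizes at least halve, so there are at most $\ell$ ancestors. For the same reason, the components with size in $(2^iq,2^{i+1}q]$ are disjoint, so at most $2n/q$ vertices are deleted.

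Let $H_0$ consist of the overestimated edges of $G$ and an edge from each deleted vertex to each of its ancestors, weighted by the overestimated distance in $F$. This uses at most $s/2$ shortcuts, and $d_{H_0}\ge d_w$.

A path of $F$ with no deleted vertex has fewer than $q$ edges. On any other path of $F$, there is a deleted vertex within $q$ edges of each end. The vertex of the path that was deleted earliest is an ancestor of all its other deleted vertices. So the path can be followed with at most $2q$ edges and two shortcuts. Hence every piece has error at most $\eta=\tilde O((1+n/s)/\epsilon)$ in $H_0$.

(Part 2: the feedback vertices.) Run Algorithm 1 on $H_0$, $S$ and $D$. Take $a=1+\lfloor|S|\sqrt{2/s}\rfloor$ and $T=a\eta$, and let $B$ be the error bound of $D$. This adds at most $s/2$ shortcuts. A shortest path with fewer than $a$ interior vertices in $S$ has at most $a$ pieces, so Lemma 3.7 applies with $\beta=0$. The error is at most $4a\eta+2B$, as claimed. ∎

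**Comments.** For inverse-polynomial $\delta\le\epsilon/n$, Theorems 5.1 and 5.3 agree up to logarithmic factors whenever $\Phi\ge k^{1/3}$. For $k\ge1$, this includes every $s\le\max\{k^{4/3},n/k^{1/3}\}$. For example, with $n$ shortcuts and $k\ge n^{3/4}$, the optimal one-sided error is $\tilde\Theta(k/(\epsilon\sqrt n))$.

## 6 Conclusion

Consider private synthetic graphs that keep the vertex set, add $O(n)$ shortcuts and underestimate no distance. Among them, the construction of Fan, Li and Li (2022) has the optimal exponent. For inverse-polynomial $\delta\le\epsilon/n$, the optimal error is $\Theta(\sqrt n\log n/\epsilon)$. On the same vertex set, a polynomial improvement requires polynomially more shortcuts or polynomially large underestimates.

We have matched the whole curve of Theorem 4.2 only on separated inputs. Matching it on all inputs would in particular give error $\tilde O(n^{1/4}/\epsilon)$ for general distance release, which we do not prove. Our hard instances also use large weights, and we leave the bounded-weight case open.
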